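\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\spn}{span}

\title{Linear Regression with Wasserstein Metric: Classification of Parametric Families in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression between multivariate Gaussian distributions can be reduced to a finite-dimensional linear regression in tangent spaces of the Wasserstein space. We determine which other families admit this reduction. We consider families of positive, locally H\"older densities on $\R^d$ that have finitely many parameters, contain the Wasserstein geodesics between their members, and are closed under changes of the unit of each variable. No smoothness in the parameter and no form of the transport maps is assumed. We classify these families for every $d$. The variables split into single variables with flexible marginals, elliptical blocks, and twisted pairs, whose transport maps are explicit and in general nonlinear. In particular, if $d\ge3$ and the variables cannot be divided into two uncorrelated groups, then the family has a fixed copula or lies in one elliptical class. We also show that the classified families are exactly the geodesically convex, unit-invariant predictor families on which the tangent-space regression has the parametric rate, and that some finite-dimensional encoding reproduces Fr\'echet means only when the copula is fixed. A construction from Clifford systems shows that the classification fails when variables share a unit.
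\end{abstract}

\section{Introduction}
In distribution data, each observation is a probability distribution. A standard way to regress one such observation on another is to map both to tangent spaces of the Wasserstein space and to fit a linear model there \cite{chen}. For univariate distributions this map is explicit and isometric. For multivariate distributions it is in general neither.

Okano and Imaizumi \cite{oi} obtained a tractable multivariate model by restricting to Gaussian distributions. At every Gaussian reference measure, the logarithmic map sends the Gaussian family onto a convex subset of a finite-dimensional space. The regression then becomes a matrix regression, and its prediction error has the parametric rate. They also observed that the construction works within any one class of elliptically symmetric distributions.

Elliptical symmetry is a strong restriction. One would like a model in which both the shapes of the marginals and the dependence between variables change from one observation to the next. Natural candidates are skew-normal distributions, finite mixtures, and parametric copulas with parametric marginals. Such a family may fail to contain its geodesics, but one can hope to repair it by adding finitely many parameters. This raises the question of which families support the construction at all.

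This paper answers the question in every dimension, for families of positive densities that do not depend on the units of measurement. Our results are as follows.
(i) Every such family is a full-dimensional part of a \emph{block family}, which is built from single variables, elliptical blocks and twisted pairs. Conversely, every block family supports the construction (Theorem \ref{thm:main} and Proposition \ref{prp:block}).
(ii) The linearization can be made exact, by any finite-dimensional transformation, only if the copula is fixed (Theorem \ref{thm:exact}).
(iii) Among geodesically convex, unit-invariant families of predictors, the parametric rate holds exactly for subsets of block families (Theorem \ref{thm:rate}).

The proof of the classification has three steps. A topological argument shows that the logarithms span a finite-dimensional space. Extreme changes of units then allow us to move one coordinate at a time without leaving the family. Comparing such moves in two coordinates produces a hidden rotational symmetry, which determines the family.

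Section \ref{sec:back} recalls the facts on optimal transport that we use. Section \ref{sec:model} defines block families and states the classification. Section \ref{sec:rate} treats the prediction error, and Section \ref{sec:concl} concludes. All proofs are in the Appendix.

\subsection{Related Studies}
Two mechanisms are classically known to give geodesically convex families. The first is elliptical symmetry, under which optimal maps are affine \cite{gelbrich,takatsu,alvarez}. The second is compatibility, under which compositions of optimal maps are optimal \cite{boissard,pz}. Distributions with a common copula are the main example \cite{cuesta}. Closure of location-scatter families under barycenters is studied in \cite{aldrigo}. Transport between different elliptical classes is analyzed in \cite{ansari}, and \cite{delbarrio} shows that geodesics between them need not be elliptical. These studies start from a given form of the family, whereas we derive the form.

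On the regression side, \cite{chen,ghodrati} treat univariate distributions. To go beyond the Gaussian model, \cite{park} uses Gaussian copulas with free marginals and replaces the Wasserstein metric by a surrogate.

We borrow several ideas. The degeneration of optimal maps to triangular maps under extreme weights is due to \cite{cgs}. Explicit planar maps between nested ellipses appear in \cite{rakshit}, and the graphs of our maps for twisted pairs are circle-invariant Lagrangian surfaces of a kind familiar in geometry (e.g., \cite{neves}). Section \ref{sec:group} uses the fact that the Bures geometry of $2\times2$ density matrices is that of a hemisphere \cite{hubner}; see \cite{radeschi} for the analogous hemisphere of a Clifford system.

\subsection{Notation}
We write $T\#\mu$ for the push-forward of $\mu$ by $T$, and $e_1,\dots,e_d$ for the standard basis. The inner product and norm of $L^2(\mu)$, for functions or vector fields, are $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$. For subspaces $F'\subset F$ of $L^2(\mu)$, $F\ominus F'$ is the orthogonal complement of $F'$ in $F$. For $B\subset\{1,\dots,d\}$, we put $x_B=(x_i)_{i\in B}$. For a vector field $Z$ and a function $h$, we put $Zh=Z\cdot\nabla h$. The imaginary unit is $\ii$.

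\section{Background}\label{sec:back}

\subsection{Optimal Transport}
Let $(\mathcal W(\R^d),d_W)$ be the $2$-Wasserstein space. If $\mu$ is absolutely continuous, the optimal transport map $T_\mu^\nu$ is the $\mu$-almost everywhere unique gradient of a convex function that pushes $\mu$ to $\nu$ \cite{villani}.

We call $\mu\in\mathcal W(\R^d)$ \emph{regular} if it has an everywhere positive density of class $C^{0,\beta}_{\rm loc}$ for some $\beta\in(0,1)$. If $\mu$ and $\nu$ are regular, then $T_\mu^\nu$ is a diffeomorphism of $\R^d$ of class $C^{1,\beta}_{\rm loc}$ for some $\beta$ \cite[Theorem 1]{cef}.

\subsection{Tangent Space and Fr\'echet Mean}
For regular $\mu$, let $\Log_\mu\nu=T_\mu^\nu-\id$ and $\Exp_\mu v=(\id+v)\#\mu$. The geodesic from $\mu$ to $\nu$ is $[\mu,\nu]_t=\Exp_\mu(t\Log_\mu\nu)$, $t\in[0,1]$. The map $\Exp_\mu$ is $1$-Lipschitz on $L^2(\mu)$. By stability of optimal transport \cite[Theorem 5.20 and Corollary 5.23]{villani}, $\Log_\mu$ is continuous, and $[\mu,\nu]_t$ is continuous in $(\mu,\nu,t)$.

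The values of $\Log_\mu$ lie in the tangent space $\cT_\mu$, the closure of $\{\nabla\chi:\chi\in C_c^\infty\}$ in $L^2(\mu)$ \cite[Theorem 8.5.1]{ags}. By truncation and mollification, $\cT_\mu$ contains every continuous gradient field of at most linear growth.

Regular distributions $\nu_1,\dots,\nu_m$ with weights $\pi_l>0$ have a unique Fr\'echet mean in $\mathcal W(\R^d)$. A regular $\mu$ is this mean if and only if
\begin{equation}\label{eq:mean}
\textstyle\sum_l\pi_l\Log_\mu\nu_l=0;
\end{equation}
see \cite[Section 3]{agueh} and \cite[Section 3.1]{pz}.

\section{Model}\label{sec:model}

\subsection{Idea: Three Requirements on a Family}
Let $\cP$ be a nonempty family of regular distributions on $\R^d$. We isolate three properties of the non-singular Gaussian family.
\begin{itemize}
\item[(G)] If $\mu,\nu\in\cP$, then $[\mu,\nu]_t\in\cP$ for all $t\in[0,1]$.
\item[(U)] $\cP$ is closed under push-forward by $x\mapsto Dx+b$, for every positive diagonal matrix $D$ and every $b\in\R^d$.
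\item[(P)] There is a continuous injection from $(\cP,d_W)$ into some $\R^N$.
\end{itemize}

Condition (G) is necessary for Fr\'echet means, which are the reference measures in \cite{oi}, to stay in the family. It is also necessary for averages in a tangent space to represent members of the family. Condition (U) says that the model does not change if, for example, a temperature is recorded in Fahrenheit instead of Celsius.

Condition (P) says that there are finitely many parameters. It holds for every continuous, identifiable parametrization by an open or closed subset of a Euclidean space. Indeed, such a family has finite topological dimension by the sum theorem, and hence embeds in a Euclidean space \cite{hw}.

\subsection{Block Families}
We first describe the ingredient for two variables. Fix a $C^1$ function $\alpha:(0,\infty)\to\R$. For $\delta\in\R$, put
\[
\gamma(r)=\delta+\alpha(r),\qquad a(r)=r\cos\frac{\gamma(r)}2,\qquad b(r)=r\sin\frac{\gamma(r)}2 .
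\]
We call $\delta$ \emph{admissible} if $0<\gamma<\pi$, $a'>0$ and $b'>0$ on $(0,\infty)$. With $\psi=\theta-\gamma/2$, we have
\begin{equation}\label{eq:ellipse}
\bigl(r\cos\theta,\ r\cos(\theta-\gamma)\bigr)=(a\cos\psi-b\sin\psi,\ a\cos\psi+b\sin\psi).
\end{equation}
For admissible $\delta$, this map sends concentric circles to strictly nested ellipses. Its Jacobian determinant in $(r,\theta)$ is $2(a'b\cos^2\psi+ab'\sin^2\psi)$. If the determinant is positive everywhere, then $(ab)'>0$, so $ab>0$ and $\sin\gamma>0$. Hence the determinant is positive everywhere if and only if $\delta$ is admissible modulo $2\pi$.

Now fix a partition of $\{1,\dots,d\}$ into blocks and a random vector $G\in\R^d$. For each block $B$ with $|B|\ge2$, we require that $\E[G_BG_B^\top]=I$ and that the joint law of $G$ is unchanged when $G_B$ alone is rotated. Different blocks need not be independent. Define $X$ block by block as follows.

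\smallskip\noindent\emph{Single variable}, $B=\{i\}$. Fix a finite-dimensional space $\mathcal M_i\subset C^1(\R)$ that contains the constants. Let $X_i=g_i(G_i)$, where $g_i\in\mathcal M_i$ and $g_i'>0$.

\smallskip\noindent\emph{Twisted pair}, $B=\{i,j\}$. Fix a function $\alpha$ as above and write $G_B=R(\cos\Theta,\sin\Theta)$. Let
\[
X_i=m_i+\sigma_iR\cos\Theta,\qquad X_j=m_j+\sigma_jR\cos\bigl(\Theta-\delta-\alpha(R)\bigr),
\]
where $m_B\in\R^2$, $\sigma_i,\sigma_j>0$, and $\delta$ is admissible.

\smallskip\noindent\emph{Elliptical block}, $|B|\ge3$. Let $X_B=m_B+\Sigma^{1/2}G_B$, where $\Sigma$ is positive definite.

\smallskip
The \emph{block family} $\cB$ is the set of all regular laws of $X$ obtained by varying $g_i,m_B,\sigma_i,\delta$ and $\Sigma$. We put
\[
k(\cB)=\sum_{B=\{i\}}\dim\mathcal M_i+\sum_{|B|\ge2}\frac{|B|(|B|+3)}2 .
\]

A twisted pair with constant $\alpha$ is a bivariate elliptical class. For another example, let $G$ be standard Gaussian on $\R^2$, let $\alpha(r)=-\epsilon r^2/(1+r^2)$ with small $\epsilon>0$, and let $\delta$ be near $\pi/2$. Then $X$ has a smooth positive density and Gaussian marginals. Its correlation given $R=r$ is $\cos(\delta+\alpha(r))$, which increases towards the tails.

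\begin{prp}\label{prp:block}
For each $\mu\in\cB$, the set $\Log_\mu\cB$ is convex and spans a space of dimension at most $k(\cB)$. In particular, $\cB$ satisfies {\rm(G)}, {\rm(U)} and {\rm(P)}. Optimal maps between members act block by block, and $d_W^2$ is a sum over blocks. If the parameters of the second member carry a tilde, a single variable contributes $\E[(g_i(G_i)-\tilde g_i(G_i))^2]$, an elliptical block contributes $d_W^2(N(m_B,\Sigma),N(\tilde m_B,\tilde\Sigma))$, and a twisted pair contributes
\begin{equation}\label{eq:dist}
\|m_B-\tilde m_B\|^2+\sigma_i^2+\sigma_j^2+\tilde\sigma_i^2+\tilde\sigma_j^2
-2\bigl|\sigma_i\tilde\sigma_i+\sigma_j\tilde\sigma_je^{\ii(\delta-\tilde\delta)}\bigr| .
\end{equation}
\end{prp}

Formula \eqref{eq:dist} does not involve $\alpha$. A twisted pair therefore has the local geometry of the bivariate Gaussian family, although its transport maps are in general nonlinear.

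\subsection{Classification}
Our main result states that there are no other examples.

\begin{thm}[Classification]\label{thm:main}
Let $d\ge1$, and let $\cP$ be a nonempty family of regular distributions on $\R^d$ that satisfies {\rm(G)}, {\rm(U)} and {\rm(P)}. Then there is a block family $\cB$ such that $\cP\subset\cB$ and $\cP$ has nonempty interior in $\cB$. For every $\mu\in\cP$, the span of $\Log_\mu\cP$ has dimension $k(\cB)$.
\end{thm}

The hypotheses involve no rotations, so the rotational symmetry is part of the conclusion. Twisting occurs only for isolated pairs. As soon as the transport maps couple three variables, even only along a chain, they are affine in those variables, and all their covariances are free parameters.

\begin{cor}\label{cor:main}
Let $\cP$ be as in Theorem \ref{thm:main}.
\begin{enumerate}
\item[(i)] Suppose that $d\ge3$ and that, for some member, the variables cannot be divided into two uncorrelated groups. Then all members have the same copula, or all belong to one elliptical class.
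\item[(ii)] Suppose that, for each $i$, the $i$th marginal of some member is not symmetric about its mean. Then all members have the same copula.
\end{enumerate}
\end{cor}

By (ii), for $d\ge2$ no regular family satisfying (G), (U) and (P) contains the skew-normal family or the two-component Gaussian mixtures. The same holds for any copula model that has two different copulas and allows skewed marginals. These models cannot be repaired by adding finitely many parameters.

\subsection{Comparison with the Univariate Case}
In the univariate case, the logarithmic map is an isometry and the average of the logarithms represents the Fr\'echet mean. Least squares in the tangent space therefore targets the best prediction under the Wasserstein loss. The Gaussian transformation of \cite{oi} is only nearly isometric. The next result shows that no other finite-dimensional transformation removes this defect.

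\begin{thm}[Exact Linearization]\label{thm:exact}
For $\cP$ as in Theorem \ref{thm:main}, the following are equivalent.
\begin{enumerate}
\item[(i)] All members of $\cP$ have the same copula.
\item[(ii)] $(\cP,d_W)$ is isometric to a subset of a Euclidean space.
\item[(iii)] There are $M<\infty$ and a map $\varphi:\cP\to\R^M$, not necessarily continuous, such that the Fr\'echet mean of every finitely supported random element $\nu$ of $\cP$ is determined by $\E[\varphi(\nu)]$.
\end{enumerate}
\end{thm}

\subsection{Generalization to Variables with a Shared Unit}\label{sec:group}
One may ask whether (U) can be weakened so that only groups of variables are rescaled together. We show that further families then appear.

Let $m\ge2$, and let $P_1,\dots,P_m$ be a Clifford system: symmetric $d\times d$ matrices with $P_l^2=I$ and $P_lP_{l'}=-P_{l'}P_l$ for $l\ne l'$. We take $P_1=\mathrm{diag}(I_{d/2},-I_{d/2})$ and assume that the matrices have no common invariant subspace other than $0$ and $\R^d$. Such systems exist, for example, for $(d,m)=(4,3),(8,5),(16,9)$. For $p=(p_0,\dots,p_m)\in\R^{m+1}$, put
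\[
A(p)=\|p\|I+\textstyle\sum_{l\ge1}p_lP_l .
\]
Let $\alpha\ne0$ be smooth with compact support in $(0,\infty)$. Let $O_r$ rotate the $(p_0,p_m)$-plane by the angle $\alpha(r)$, and put $\Sigma_p(r)=r^2A(O_rp)$. We call $p$ admissible if $(O_rp)_0>0$ and $\Sigma_p'(r)$ is positive definite for all $r>0$. After multiplying $\alpha$ by a small constant, all $p$ near $(1,0,\dots,0)$ are admissible. With $G$ standard Gaussian, let $\mu_p$ be the law of $\Sigma_p(\|G\|)^{1/2}G/\|G\|$.

\begin{prp}\label{prp:cliff}
The translates of the $\mu_p$, with $p$ admissible, form a family of regular distributions that satisfies {\rm(G)} and {\rm(P)}. It is closed under separate rescaling of the first $d/2$ and the last $d/2$ variables. If $d\ge4$, it is not contained in a block family in any orthonormal coordinates.
\end{prp}

\section{Analysis of in-sample prediction error}\label{sec:rate}
Okano and Imaizumi attribute their parametric rate to Gaussianity. We now identify the property on which it depends. As in their analysis, the reference measures are known and the predictors are fixed.

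Let $\cP_1$ be a family of regular distributions that satisfies (G) and (U), but not necessarily (P). Let $\cP_2$ be a block family, and fix $\mu_j\in\cP_j$. For pairs $(\nu_{1i},\nu_{2i})\in\cP_1\times\cP_2$, put $X_i=\Log_{\mu_1}\nu_{1i}$ and $Y_i=\Log_{\mu_2}\nu_{2i}$. The model is
\[
Y_i=\Gamma X_i+E_i,\qquad i=1,\dots,n.
\]
Here $\Gamma$ is linear with operator norm at most $1$, and $\Gamma X_i\in\Log_{\mu_2}\cP_2$. The errors are independent, with $\E[E_i]=0$ and $\E\|E_i\|_{\mu_2}^2\le1$. Define
\[
\mathfrak R_n=\sup_{\|X_1\|,\dots,\|X_n\|\le1}\ \inf_{\hat\nu}\ \sup_{\Gamma,(E_i)}\
\E\Bigl[\frac1n\sum_{i=1}^nd_W^2\bigl(\hat\nu_i,\Exp_{\mu_2}\Gamma X_i\bigr)\Bigr],
\]
where the infimum is over all estimators with values in the Wasserstein space.

\begin{thm}[Parametric Rate]\label{thm:rate}
If $\cP_1$ is contained in a block family, then $n\mathfrak R_n\to k(\cB)$, where $\cB$ is the family given by Theorem \ref{thm:main}, and least squares attains this limit. Otherwise $n\mathfrak R_n\to\infty$.
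\end{thm}

The statistical part of the proof is standard and shows that $n\mathfrak R_n$ tends to the dimension of the span of $\Log_{\mu_1}\cP_1$. Theorem \ref{thm:main} determines when this dimension is finite.

\section{Conclusion}\label{sec:concl}
We classified, in every dimension, the regular parametric families that are closed under Wasserstein geodesics and changes of units. For three or more correlated variables, a finite-dimensional tangent-space regression that stays in its family must either fix the copula or assume elliptical symmetry. The classification does not cover densities that vanish somewhere, or families without unit invariance. Proposition \ref{prp:cliff} shows that the list in the latter case is strictly longer.

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prp:block}}
Let $\mu$ and $\nu$ be the laws of $\Phi(G)$ and $\tilde\Phi(G)$, where $\Phi$ and $\tilde\Phi$ act block by block. Each $\Phi_B$ is a homeomorphism onto an open convex set; for pairs this follows from \eqref{eq:ellipse}. The set is dense because $\mu$ is regular, so it is all of $\R^B$. It suffices to find rotations $O_B$ such that each $T_B=\tilde\Phi_B\circ O_B\circ\Phi_B^{-1}$ is the gradient of a convex function. Then $T=(T_B)$ pushes $\mu$ to $\nu$, by the invariance of $G$, and hence $T=T_\mu^\nu$.

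For a single variable, $T_B$ is increasing. For an elliptical block, let $S$ be the positive definite solution of $S\Sigma S=\tilde\Sigma$, and take $O_B=\tilde\Sigma^{-1/2}S\Sigma^{1/2}$.

For a pair, say $\{1,2\}$, put $\zeta_1=re^{\ii\theta}$, $\zeta_2=re^{\ii(\theta-\alpha(r))}$ and
\[
\Psi_c=\bigl(\Re(c_1\zeta_1),\Re(c_2\zeta_2)\bigr),\qquad c\in\mathbb C^2 .
\]
Then $\Phi_B=m_B+\Psi_c$ with $c=(\sigma_1,\sigma_2e^{-\ii\delta})$. Since $|\delta-\tilde\delta|<\pi$, the Hermitian product $c^*\tilde c=\sigma_1\tilde\sigma_1+\sigma_2\tilde\sigma_2e^{\ii(\delta-\tilde\delta)}$ is nonzero. A rotation multiplies $\tilde c$ by a unit complex number, and we choose it so that $c^*\tilde c>0$. For both $l$ we have $d\Re\zeta_l\wedge d\Im\zeta_l=r\,dr\wedge d\theta$. Therefore
\[
\textstyle\sum_{l}d\Psi_{c,l}\wedge d\Psi_{\tilde c,l}=-\Im(c^*\tilde c)\,r\,dr\wedge d\theta=0 .
\]
So the Jacobian matrix of $T_B$ is symmetric away from $m_B$. As $T_B$ is continuous at $m_B$, it is a gradient on $\R^2$. The determinant is positive, so the Jacobian matrix is definite, with the same sign throughout the punctured plane. The potential is thus convex or concave. Because $\E[\Psi_c\cdot\Psi_{\tilde c}]=c^*\tilde c>0$, it is convex. The same identity gives \eqref{eq:dist}.

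On each block, $T$ lies in a linear space determined by $\mu$. It is parametrized by $\mathcal M_i$, by $\{(\tilde m_B,\tilde c):\Im(c^*\tilde c)=0\}$, or by $(\tilde m_B,S)$ with $S$ symmetric. The dimensions add up to $k(\cB)$.

A convex combination of two such optimal maps has the same form. It is of class $C^{1,\beta}_{\rm loc}$, its Jacobian matrix is positive definite, and its potential is superlinear. Hence it is a diffeomorphism and pushes $\mu$ to a regular law. The parameters of this law are admissible by the criterion after \eqref{eq:ellipse}. This proves convexity and (G). Condition (U) is clear, and $\Log_\mu$ is the injection required in (P). \qed

\subsection{Linearity of the Logarithms}
From here to the end of the proof of Theorem \ref{thm:main}, $\cP$ satisfies (G), (U) and (P). We put $V_\mu=\spn\Log_\mu\cP$, and $\E$ denotes integration against $\mu$.

We use the following observation several times. Let $Y_n\to\id$ in $L^2(\mu)$, let $t_n\downarrow0$, and let $\Delta_n,\tilde\Delta_n$ be bounded in $L^2(\mu)$. Then
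\begin{equation}\label{eq:first}
(Y_n+t_n\Delta_n)\#\mu=(Y_n+t_n\tilde\Delta_n)\#\mu\ \text{ for all }n
\quad\Longrightarrow\quad
\langle\Delta_n-\tilde\Delta_n,z\rangle_\mu\to0\ \text{ for all }z\in\cT_\mu .
\end{equation}
For $z=\nabla\chi$ with $\chi\in C_c^\infty$, this is Taylor's formula applied to the integrals of $\chi$. The general case follows by density.

\begin{lem}\label{lem:lin}
The dimension of $V_\mu$ is finite and does not depend on $\mu\in\cP$. There is a nonempty set $\cP^\circ\subset\cP$ satisfying {\rm(U)} such that, for every $\mu\in\cP$, $\Log_\mu\cP^\circ$ is the interior of $\Log_\mu\cP$ in $V_\mu$.
\end{lem}

\begin{proof}
In the situation of \eqref{eq:first}, suppose that $\tilde\Delta_n\to z\in\cT_\mu$ and that $(Y_n,Y_n+t_n\Delta_n)$ is an optimal coupling. Then $\|\Delta_n\|_\mu\le\|\tilde\Delta_n\|_\mu$ and $\langle\Delta_n,z\rangle_\mu\to\|z\|_\mu^2$, so $\Delta_n\to z$.

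Let $\nu_n,\nu_n'\in\cP$ satisfy $t_n^{-1}\Log_\mu\nu_n\to v$ and $t_n^{-1}\Log_\mu\nu_n'\to v'$, and let $s_n\to s$ in $[0,1]$. Apply the preceding remark with $Y_n=T_\mu^{\nu_n}$ and $Y_n+t_n\tilde\Delta_n=T_\mu^{\nu_n'}$. It shows that $Y_n'=T_{\nu_n}^{\nu_n'}\circ Y_n$ satisfies $(Y_n'-Y_n)/t_n\to v'-v$. The map $(1-s_n)Y_n+s_nY_n'$ pushes $\mu$ to $[\nu_n,\nu_n']_{s_n}$. A second application, now with $\id$ in place of $Y_n$, gives
\begin{equation}\label{eq:mid}
t_n^{-1}\Log_\mu[\nu_n,\nu_n']_{s_n}\to(1-s)v+sv' .
\end{equation}

Let $v_1,\dots,v_m\in\Log_\mu\cP$ be linearly independent. For $t\in(0,1]$ and $s\in[0,1]^m$, put $\lambda_0=\mu$ and $\lambda_l=[\lambda_{l-1},\Exp_\mu(tv_l)]_{s_l}$. By (G), $\lambda_m\in\cP$. By \eqref{eq:mid} and compactness, as $t\to0$,
\[
\textstyle t^{-1}\Log_\mu\lambda_m\to\sum_ls_l\prod_{j>l}(1-s_j)\,v_l
\]
uniformly in $s$. The limit maps $(0,1)^m$ homeomorphically onto an open simplex. Take a closed $m$-dimensional ball $\mathbb B$ in this simplex. We obtain continuous maps $\Lambda_t:\mathbb B\to\cP$ such that $t^{-1}\Log_\mu\Lambda_t$ converges uniformly to the identity of $\mathbb B$.

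If $m>N$, then (P) and the Borsuk--Ulam theorem give antipodal points of $\partial\mathbb B$ with the same image under $\Lambda_t$. This is impossible for small $t$. Hence $\dim V_\mu\le N$. If $m=\dim V_\mu$, Brouwer's theorem shows that the image of $t^{-1}\Log_\mu\Lambda_t$ contains a ball for small $t$. So $\Log_\mu\cP$ has nonempty interior in $V_\mu$.

The sets $\Log_\mu\cP$ are all homeomorphic to $\cP$. By invariance of domain, the spaces $V_\mu$ have the same dimension, and the interiors correspond to one set $\cP^\circ$, which every homeomorphism of $\cP$ preserves. Changes of units are such homeomorphisms.
\end{proof}

\subsection{Moving One Coordinate}
Let $\mu\in\cP^\circ$. The elements of $V_\mu$ are $C^1$ gradient fields. Their derivatives are bounded, because $\id\pm\epsilon v$ is monotone for small $\epsilon$. By (U), $V_\mu$ contains every map $Dx+b$ with $D$ diagonal. In particular it contains $\id$, and hence $T_\mu^\nu$ for all $\nu\in\cP$. Define
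\[
F_i(\mu)=\{v_i:v\in V_\mu\}.
\]
This is a finite-dimensional space of Lipschitz $C^1$ functions that contains $1$ and $x_i$. For fixed $i$, let $S_f$ be the map that replaces $x_i$ by $f(x)$ and keeps the other coordinates, and put $\mu_f=S_f\#\mu$. For $f\in F_i(\mu)$ near $x_i$, $S_f$ is a bi-Lipschitz $C^1$ diffeomorphism.

\begin{lem}\label{lem:move}
Let $\mu\in\cP^\circ$.
\begin{enumerate}
\item[(a)] For $\nu\in\cP$ and numbers $a_1,\dots,a_d\ge0$, there is $T\in\prod_lF_l(\mu)$ with $T\#\mu=\nu$ such that $\partial_lT_l\ge0$ for all $l$, and $\partial_lT_j=0$ whenever $a_l>a_j$. If $\mu$ and $\nu$ have the same marginal on $\{l:a_l=0\}$, then $T_l=x_l$ for these $l$.
\item[(b)] For $f\in F_i(\mu)$ near $x_i$, we have $\mu_f\in\cP^\circ$ and $F_i(\mu_f)\circ S_f=F_i(\mu)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $D_s=\mathrm{diag}(s^{a_l})$ and $T^s=D_s^{-1}T_\mu^{D_s\#\nu}$. These maps lie in $\prod_lF_l(\mu)$ and push $\mu$ to $\nu$, so they have the same norm. Let $T$ be a limit point as $s\downarrow0$. The space is finite-dimensional, so derivatives converge too. The first claims follow from $\partial_lT_l^s\ge0$ and $s^{a_j}\partial_lT_j^s=s^{a_l}\partial_jT_l^s$. The components of $T$ with $a_l=0$ depend only on the corresponding variables and have a symmetric positive semidefinite Jacobian matrix. They therefore form the optimal map between the marginals, which gives the last claim.

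(b) By Lemma \ref{lem:lin}, there are $\epsilon>0$ and a compact set $\mathcal K\subset\cP^\circ$ that contains every member of $\cP$ within distance $\epsilon$ of $\mu$. For $f$ near $x_i$, choose $v\in\Log_\mu\cP^\circ$ with $v_i=f-x_i$, $\|v\|_\mu\le\epsilon$ and Lipschitz constant at most $1/2$. Now let $D_s$ be diagonal with $i$th entry $1$ and other entries $s$, and put $\nu_s=(\id+D_sv)\#\mu$ for $s\in[0,1]$. Then $d_W(\mu,\nu_s)\le\epsilon$.

The set $J=\{s:\nu_s\in\mathcal K\}$ is closed and contains $1$. Let $s\in J$ with $s>0$. The map $D_s^{-1}x+v(x)$ is the gradient of a convex function and pushes $\mu$ to $D_s^{-1}\#\nu_s\in\cP^\circ$. So it lies in the open set $\id+\Log_\mu\cP^\circ$. The same then holds for nearby $s'$, and (U) gives $s'\in J$. Hence $J=[0,1]$, and $\mu_f=\nu_0\in\cP^\circ$.

Next, suppose that $g$ is continuous and increasing in $x_i$, and that $S_g\#\mu\in\cP$. Apply (a) to this measure, with $a_i=1$ and the other $a_l=0$. Both $g$ and $T_i$ are monotone rearrangements between the same conditional laws of $x_i$, so $g=T_i\in F_i(\mu)$.

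If $g\in F_i(\mu_f)$ is near $x_i$, this applies to $S_g\circ S_f=S_{g\circ S_f}$ and gives $g\circ S_f\in F_i(\mu)$. If $g\in F_i(\mu)$ is near $x_i$, it applies at $\mu_f$ to $S_g\circ S_f^{-1}$ and gives $g\circ S_f^{-1}\in F_i(\mu_f)$. Taking spans finishes the proof.
\end{proof}

\subsection{Two Interacting Coordinates}
Fix $\mu\in\cP^\circ$ and write $F_i=F_i(\mu)$. For $i\ne j$, write $i\sim j$ if $\partial_jh\not\equiv0$ for some $h\in F_i$. This relation is symmetric, since $\partial_jv_i=\partial_iv_j$ on $V_\mu$.

In this subsection we assume $1\sim2$ and put $w=(x_3,\dots,x_d)$. A \emph{plane} is a set on which $w$ is constant. For $l=1,2$, let $F_l^0$ consist of the elements of $F_l$ that depend only on $w$.

\begin{lem}\label{lem:pair}
For $l=1,2$, the space $F_l\ominus F_l^0$ has an orthonormal basis $\xi_l,\eta_l$ such that $x_l-\sigma_l\xi_l\in F_l^0$ for some $\sigma_l>0$, and such that $\zeta_l=\xi_l+\ii\eta_l$ has the following properties.
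\begin{enumerate}
\item[(a)] The flow of $Z=(-\sigma_1\eta_1,-\sigma_2\eta_2,0,\dots,0)$ preserves $\mu$, and $Z\zeta_l=\ii\zeta_l$.
\item[(b)] $\zeta_1=re^{\ii\theta}$ maps each plane diffeomorphically onto $\mathbb C$. For $r>0$, we have $\zeta_2=e^{-\ii\gamma}\zeta_1$ with a $C^1$ function $\gamma=\gamma(r,w)\in(0,\pi)$.
\item[(c)] $\E[\eta_1]=0$, and $\E[\eta_1x_j]\ne0$ if and only if $j=2$.
\end{enumerate}
\end{lem}

\begin{proof}
Call a field $Z=(Z_1,Z_2,0,\dots,0)\in L^2(\mu)$ \emph{solenoidal} if it is orthogonal to $\cT_\mu$. Let $\rho$ be the density of $\mu$. Testing with functions of $(x_1,w)$ shows that the integrable function $\int\rho Z_1\,dx_2$ does not depend on $x_1$, so it vanishes. Thus
\begin{equation}\label{eq:cond}
\E[Z_1\mid x_1,w]=0,\qquad\text{and likewise}\qquad\E[Z_2\mid x_2,w]=0 .
\end{equation}
If $Z_1=0$, then $\rho Z_2$ is integrable and does not depend on $x_2$, so $Z_2=0$. The same holds with the indices exchanged. Consequently,
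\begin{equation}\label{eq:zero}
\text{a solenoidal field vanishes if $Z_1$ is free of $x_2$, or if $Z_2$ is free of $x_1$.}
\end{equation}

\emph{Step 1: solenoidal fields from two ways of moving.}
We claim that for $h\in F_1$ there are $g\in F_1$ with $\partial_2g=0$ and $k\in F_2$ such that $(h-g,k,0,\dots,0)$ is solenoidal.

For small $t>0$, the measure $(\id+the_1)\#\mu$ lies in $\cP$ and has the same $w$-marginal as $\mu$. Apply Lemma \ref{lem:move}(a) with $a=(1,2,0,\dots,0)$. The measure is also the image of $\mu$ under a map $T^t=(T_1^t(x_1,w),T_2^t(x),w)$ with $T_l^t\in F_l$ and $\partial_lT_l^t\ge0$. Any limit point of $T^t$ as $t\to0$ is a monotone triangular map preserving $\mu$, hence the identity. So $\tau_t=t+\|T^t-\id\|_\mu\to0$.

Along a subsequence, $t/\tau_t\to c$ and $(T^t-\id)/\tau_t\to(g,-k,0,\dots,0)$, and these limits are not both zero. By \eqref{eq:first}, $(ch-g,k,0,\dots,0)$ is solenoidal. By \eqref{eq:zero}, $c\ne0$. Dividing by $c$ proves the claim.

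\emph{Step 2: one finite-dimensional space for all base points.}
Put $\{f,h\}=\partial_1f\,\partial_2h-\partial_2f\,\partial_1h$. Let $\cZ$ be the space of continuous solenoidal fields with $Z_2\in C^1$ and
\[
\partial_1Z_2\in\spn\bigl\{\{h,h'\}:h,h'\in F_1\bigr\}.
\]
By \eqref{eq:zero}, the map $Z\mapsto\partial_1Z_2$ is injective on $\cZ$, so $\cZ$ is finite-dimensional.

Let $f\in F_1$ be near $x_1$, and let $N_f=\{g\in F_1:\{f,g\}=0\}$. This is the set of elements of $F_1$ that are functions of $(f,w)$. Given $h\in F_1$, we apply Step 1 at $\mu_f$ to $h\circ S_f^{-1}$, which is allowed by Lemma \ref{lem:move}(b). Pull the resulting field back by $S_f$. We obtain a continuous field $Z$, solenoidal for $\mu$, with
\[
Zf=h-g,\qquad g\in N_f,\qquad Z_2=v_2\circ S_f\quad\text{for some }v\in V_{\mu_f}.
\]
On each plane, $dv_1\wedge dx_1+dv_2\wedge dx_2=0$. Pulling this identity back gives $\partial_1Z_2=\{f,v_1\circ S_f\}$, and $v_1\circ S_f\in F_1$. Hence $Z\in\cZ$.

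By \eqref{eq:cond} at $\mu_f$, we have $\E[h-g\mid f,w]=0$. So $g$ is the orthogonal projection of $h$ on $N_f$, and
\begin{equation}\label{eq:range}
F_1\ominus N_f=\{h\in F_1:\E[h\mid f,w]=0\}\subset\cZ f .
\end{equation}

\emph{Step 3: there is no inactive region.}
Let $\Lambda$ be the union of the lines parallel to $e_2$ on which every element of $F_1$ is constant. It is closed, and $\Lambda\ne\R^d$ because $1\sim2$. Its interior $\Omega$ is also a union of such lines. We claim that $\Omega$ is empty.

Let $F'=\{h\in F_1:h=0\text{ on }\Omega\}$. For $f$ near $x_1$, each line in $\Omega$ is a whole level set of $(f,w)$. So $1_\Omega h$ is a function of $(f,w)$ for every $h\in F_1$, and \eqref{eq:range} gives $F_1\ominus N_f\subset F'$.

Let $g$ be the projection of $x_1$ on $F_1\ominus F'$. Then $g\in N_f$ for all $f$ near $x_1$, so $\{h,g\}=0$ for all $h\in F_1$. Taking $h=x_1$ gives $\partial_2g=0$. Then $\partial_1g\,\partial_2h=0$ for all $h$, so $\partial_1g=0$ outside $\Lambda$. On $\Omega$ we have $g=x_1$ and $\partial_1g=1$. The continuous function $\partial_1g$ thus takes only the values $0$ and $1$ on a dense set, so it is constant. Since $\Lambda\ne\R^d$, the constant is $0$, and $\Omega$ is empty.

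\emph{Step 4: description of $N_f$.}
Let $O$ be the set of $f$ near $x_1$ at which the linear map $g\mapsto\{f,g\}$ on $F_1$ has maximal rank. It is nonempty and open. We claim that $N_f=\R f+F_1^0$ for $f\in O$.

Let $g\in N_f$. On planes, $dg=\lambda\,df$, where $\lambda$ is a continuous function of $(f,w)$. Given $h\in F_1$, constancy of the rank gives a smooth curve $g_t\in N_{f+th}$ with $g_0=g$. Differentiating $\{f+th,g_t\}=0$ at $t=0$ yields
\[
\lambda\{f,h\}=\{f,\dot g_0\}.
\]
So multiplication by $\lambda$ preserves the finite-dimensional space $\{f,F_1\}$. By the Cayley--Hamilton theorem, there is a nonzero polynomial $p$ with $p(\lambda)\{f,h\}=0$ for all $h\in F_1$.

On the open set where $p(\lambda)\ne0$, taking $h=x_1$ gives $\partial_2f=0$, and then $\partial_2h=0$ for all $h\in F_1$. This set is a union of level sets of $(f,w)$. Each of them is a graph over the whole $x_2$-axis along which $\partial_2f=0$, so it is a line parallel to $e_2$. The set is therefore contained in $\Omega$, and is empty. Hence $\lambda$ takes finitely many values and is constant. This gives $g-\lambda f\in F_1^0$.

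\emph{Step 5: spherical symmetry.}
Let $H=F_1\ominus F_1^0$ and $m=\dim H$. Since $1\sim2$, we have $m\ge2$. By \eqref{eq:range} and Step 4,
\begin{equation}\label{eq:perp}
H\ominus\R u\subset\cZ u
\end{equation}
for all $u$ in a nonempty open subset of $H$. For $u\ne0$, this inclusion says that the linear maps
\[
Z\mapsto Zu\quad\text{on }\cZ,\qquad
(Z,h)\mapsto Zu+\|u\|_\mu^2h-\langle u,h\rangle_\mu u\quad\text{on }\cZ\times H
\]
have the same rank. Both take values in a fixed finite-dimensional space and depend polynomially on $u$. Each has maximal rank on a dense open set. The two maximal ranks are therefore equal, and \eqref{eq:perp} holds on a dense subset of $H$.

Let $\chi(w)$ be smooth and compactly supported, with $\chi=1$ if $d=2$. If $h=Zu$ with $Z\in\cZ$, then
\[
\ii\,\E[\chi h\exp(\ii u)]=\E[Z(\chi\exp(\ii u))]=0 .
\]
By density, the $C^1$ function $u\mapsto\E[\chi\exp(\ii u)]$ has zero derivative along every sphere in $H$, so it depends only on $\|u\|_\mu$. Let $U:\R^d\to\R^m$ have an orthonormal basis of $H$ as its components. We have shown that, for almost every $w$, the conditional law of $U$ given $w$ is spherically symmetric.

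Fix such a plane. On it, the $C^1$ function $\|U\|^2$ is unbounded, because $x_1\in H+F_1^0$. So its gradient is nonzero somewhere, and its conditional law has a nonzero absolutely continuous part. By spherical symmetry, the conditional law of $U$ has a nonzero absolutely continuous part in $\R^m$. This law is carried by a Lipschitz image of $\R^2$. Hence $m=2$.

\emph{Step 6: the rotation.}
Choose an orthonormal basis $\xi_1,\eta_1$ of $H$ with $x_1-\sigma_1\xi_1\in F_1^0$ and $\sigma_1>0$. All brackets of elements of $F_1$ are multiples of $\{\xi_1,\eta_1\}$, so $\dim\cZ\le1$. By \eqref{eq:perp}, $\cZ$ is spanned by a field $Z$ that acts on $H$ as a nonzero skew-symmetric map. We normalize it so that $Z\zeta_1=\ii\zeta_1$.

Steps 1--5 apply also with the two indices exchanged, and give a basis $\xi_2,\eta_2$ and a one-dimensional space $\cZ'$. Step 1 with $h=\eta_1$ gives a nonzero solenoidal field with components in $F_1$ and $F_2$. Since $\partial_1F_2=\partial_2F_1$, this field lies in both $\cZ$ and $\cZ'$. Hence $\cZ=\cZ'$. Choosing the sign of $\eta_2$, we get $Z\zeta_2=\ii\omega\zeta_2$ with $\omega>0$, and
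\[
Z=(-\sigma_1\eta_1,-\omega\sigma_2\eta_2,0,\dots,0).
\]
This field is Lipschitz, $C^1$ and solenoidal, so its flow is complete and preserves $\mu$.

Take $v\in V_\mu$ with $v_1=\eta_1$. From $\langle Z,v\rangle_\mu=0$ we get $\langle\eta_2,v_2\rangle_\mu=-\sigma_1/(\omega\sigma_2)$. The identity $\partial_2v_1=\partial_1v_2$ then reads, on each plane,
\[
\omega\,d\xi_1\wedge d\eta_1=d\xi_2\wedge d\eta_2 .
\]
Inserting $Z$ gives $d|\zeta_1|^2=d|\zeta_2|^2$ on each plane.

Fix a plane. The functions $\xi_1,\xi_2$ are affine coordinates on it, and the flow preserves $|\zeta_1|$ and $|\zeta_2|$. So the orbits are bounded, and $Z$ has a zero $o$ in the plane by the Poincar\'e--Bendixson theorem. At $o$ we have $\zeta_1=\zeta_2=0$. Hence $|\zeta_1|=|\zeta_2|=:r$ on the plane, and $r$ vanishes only at $o$, the point where $\xi_1=\xi_2=0$.

The nonzero covectors $d\zeta_1(o)$ and $d\zeta_2(o)$ are left eigenvectors of the real $2\times2$ Jacobian matrix of $Z$ at $o$, with eigenvalues $\ii$ and $\ii\omega$. Thus $\omega=1$, which proves (a). Moreover, $d\zeta_1(o)$ and its complex conjugate are independent, so $\zeta_1$ is a local diffeomorphism at $o$.

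Away from $o$, write $\zeta_1=re^{\ii\theta}$, so that $Zr=0$ and $Z\theta=1$. If $dr$ vanished at a point, it would vanish on the whole orbit. At the point of that orbit with $\theta=0$ we would have $d\xi_1=0$, which is false. So $\zeta_1$ is a local diffeomorphism everywhere. It is proper because $\xi_1^2+\xi_2^2\le2r^2$. Hence it is a diffeomorphism onto $\mathbb C$.

The ratio $\zeta_2/\zeta_1=e^{-\ii\gamma}$ is invariant under the flow, so it depends only on $(r,w)$. If $\sin\gamma=0$ on an orbit, then $\eta_1=\eta_2=0$ at its point with $\theta=0$. This contradicts $Z\theta=1$. The set $\{r>0\}\subset\R^d$ is connected, so $\sin\gamma$ has constant sign. After changing the signs of $Z,\eta_1,\eta_2$ if necessary, we have $\gamma\in(0,\pi)$. This proves (b).

Finally, by (a), $\theta$ is uniform and independent of $(r,w)$. So $\eta_1$ is orthogonal to $\xi_1$ and to all functions of $w$, while $\E[\eta_1x_2]=\sigma_2\E[r^2\sin\gamma]/2>0$. This proves (c).
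\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Let $\Sigma_B$ denote the covariance matrix of $x_B$. Choose $\mu\in\cP^\circ$ with mean zero so as to maximize the total number of nonzero entries of the matrices $\Sigma_B^{-1}$, over all nonempty $B\subset\{1,\dots,d\}$.

The blocks are the connected components of the graph $\sim$ at $\mu$. For $i\in B$, the elements of $F_i$ depend only on $x_B$. For $i\sim j$, let $\eta_{ij}\in F_i$ and $Z^{ij}$ be the function $\eta_1$ and the field $Z$ of Lemma \ref{lem:pair}, applied to $(i,j)$. We define $G$ as a function of $x\sim\mu$.

\emph{Blocks of size one or two.}
If $B=\{i\}$, put $G_i=x_i$ and $\mathcal M_i=F_i$. If $|B|=2$, say $B=\{1,2\}$, then $F_l=\spn(1,\xi_l,\eta_l)$ and $\gamma$ depends only on $r$. Put $G_B=(\xi_1,\eta_1)$ and $\alpha=\gamma$. The flow of $Z^{12}$ rotates $G_B$, fixes the other blocks and preserves $\mu$.

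\emph{Blocks of size at least three are affine.}
Every edge of such a block has an endpoint with a second neighbor. Say $1\sim2$ and $1\sim3$. By Lemma \ref{lem:pair}(c), $\eta_{12}$ and $\eta_{13}$ are linearly independent. So some $h\in F_1$ is orthogonal to $\eta_{13}$ but not to $\eta_{12}$. The lemma for $(1,3)$ shows that $\partial_1h$ is constant. The lemma for $(1,2)$ then shows that $\partial_1\eta_{12}$ is constant.

In the notation for $(1,2)$, this means that $\partial_1(\eta_1-\lambda\xi_1)=0$ for a constant $\lambda$. Every orbit with $r>0$ has a point with $\theta=\gamma$. There $\eta_2=0$, so $Z$ is parallel to $e_1$, and
\[
0=Z(\eta_1-\lambda\xi_1)=r(\cos\gamma+\lambda\sin\gamma).
\]
Thus $\gamma$ is constant, and $\eta_1,\eta_2$ are linear combinations of $\xi_1,\xi_2$. It follows that $\partial_1h$ and $\partial_2h$ are constant for all $h\in F_1\cup F_2$.

This holds for every edge in $B$. So, for $i\in B$, the elements of $F_i$ are affine functions of $x_i$ and its neighbors. By Lemma \ref{lem:pair}(c), the functions $1$, $x_i$ and $\eta_{ij}$ $(j\sim i)$ are linearly independent. Counting dimensions gives
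\begin{equation}\label{eq:F}
F_i=\spn(1,\,x_i,\,x_j:j\sim i).
\end{equation}

\emph{These blocks are complete and elliptical.}
Let $i\sim j$ in $B$. By \eqref{eq:F} and Lemma \ref{lem:move}(b), replacing $x_i$ by $x_i+tx_j$ gives a member of $\cP^\circ$ for small $t$. It changes $(\Sigma_B^{-1})_{ij}$ by $-t(\Sigma_B^{-1})_{ii}$, and nonzero entries remain nonzero. By the choice of $\mu$, we conclude that $(\Sigma_B^{-1})_{ij}\ne0$.

Now suppose that $l\sim i\sim j$ with $l\ne j$. By Lemma \ref{lem:pair}(c), $\eta_{li}$ is a nonzero multiple of $(\Sigma_B^{-1}x_B)_i$. This function depends on $x_j$, so $l\sim j$. Thus $B$ is a complete graph, and $F_i$ consists of all affine functions of $x_B$.

Put $G_B=\Sigma_B^{-1/2}x_B$. The flow of $Z^{ij}$ is linear, fixes the other blocks and preserves $\mu$, so it acts orthogonally on $G_B$. Its generator is a nonzero skew-symmetric matrix with range in $\Sigma_B^{-1/2}\spn(e_i,e_j)$. Hence it is a multiple of $\Sigma_B^{-1/2}(e_ie_j^\top-e_je_i^\top)\Sigma_B^{-1/2}$. These matrices span all skew-symmetric matrices. The law of $G$ is therefore invariant under all rotations of $G_B$.

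\emph{Inclusion.}
Let $\cB$ be the block family with these data, and let $\nu\in\cP$. The map $T=T_\mu^\nu$ has $T_i\in F_i$ and a positive definite Jacobian matrix.

On a single variable, $T_i\in\mathcal M_i$ and $T_i'>0$. On a large block, $T_B=m_B+AG_B$ with $\det A>0$, and $A$ is a positive definite matrix times a rotation. On a pair, $T_B=m_B+\Psi_c$ in the notation of the proof of Proposition \ref{prp:block}. The Jacobian determinant of $x_B$ in $(r,\theta)$ never vanishes, and it equals $\sigma_1\sigma_2r\sin\gamma>0$ at $\theta=0$. So $\Psi_c$ has positive Jacobian determinant. Hence $c_1c_2\ne0$, and $\delta=\arg c_1-\arg c_2$ is admissible modulo $2\pi$.

The rotations that occur here do not change the law of $G$. Therefore $\nu\in\cB$.

\emph{Dimension.}
For $h\in F_i$ and small $t>0$, the field $t^{-1}\Log_\mu((\id+the_i)\#\mu)$ lies in $V_\mu$ and has norm at most $\|h\|_\mu$. By \eqref{eq:first}, any limit point as $t\to0$ is the orthogonal projection of $he_i$ on $\cT_\mu$. So this projection lies in $V_\mu$. A gradient field $v\in\prod_iF_i$ lies in $\cT_\mu$, and so equals the sum of the projections of the $v_ie_i$. Hence $V_\mu$ is exactly the space of gradient fields in $\prod_iF_i$.

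This space has dimension $k(\cB)$; a pair contributes $3+3-1=5$, because $\partial_2F_1=\partial_1F_2$ is one-dimensional. It contains $\Log_\mu\cB$ by the proof of Proposition \ref{prp:block}. Since $\Log_\mu\cP^\circ$ is open in $V_\mu$, the set $\cP^\circ$ is open in $\cB$. By Lemma \ref{lem:lin}, the dimension is the same at every member of $\cP$. \qed

\subsection{Proof of Corollary \ref{cor:main}}
By rotational invariance, a variable in a block of size at least two has a symmetric marginal and is uncorrelated with every variable outside its block. In case (ii), all blocks are therefore single variables, and all members have the same copula. In case (i), either the same holds or there is just one block, which is elliptical because $d\ge3$. \qed

\subsection{Proof of Theorem \ref{thm:exact}}
Under (i), optimal maps act coordinatewise, so their compositions are optimal. Hence $\Log_\mu$ is an isometry into $V_\mu$, and the Fr\'echet mean of $\nu$ is $\Exp_\mu\E[\Log_\mu\nu]$ by \eqref{eq:mean}. This gives (ii) and (iii).

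For the converses, put
\[
K(\mu,\nu)=\langle T_\mu^\nu,\id\rangle_\mu
=\tfrac12\bigl(\|\id\|_\mu^2+\|\id\|_\nu^2-d_W^2(\mu,\nu)\bigr).
\]
We claim that each of (ii) and (iii) implies that the functions $K(\mu,\cdot)$, $\mu\in\cP^\circ$, span a finite-dimensional space. For (ii) this is immediate.

Assume (iii). Let $\pi=\pi_+-\pi_-$ be a finitely supported signed measure on $\cP$ that annihilates $1$ and $\varphi$. The set $\Log_\mu\cP$ is a neighborhood of $0$ in $V_\mu$, so there is a point mass $\pi_0$ on $\cP$ with $\int\Log_\mu d(\pi_++\pi_0)=0$. By \eqref{eq:mean}, $\mu$ is the Fr\'echet mean of the normalization of $\pi_++\pi_0$. By (iii), it is also that of $\pi_-+\pi_0$. Hence $\int\Log_\mu d\pi=0$, and $\pi$ annihilates $K(\mu,\cdot)$. It follows that $K(\mu,\cdot)\in\spn(1,\varphi_1,\dots,\varphi_M)$, which proves the claim.

Suppose that $\cB$ has a twisted pair. Consider members of $\cP^\circ$ that differ only in the parameters $(\sigma_1,\sigma_2,\delta)$ of this pair. These parameters range over an open set. Fix the scales of $\mu$ and $\nu$ with $\sigma_1\tilde\sigma_1\ne\sigma_2\tilde\sigma_2$. By \eqref{eq:dist},
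\[
K(\mu,\nu)=\text{const}+\kappa(\delta-\tilde\delta),\qquad
\kappa(s)=\sqrt{C_1+C_2\cos s},\qquad C_1>C_2>0,
\]
for $\delta,\tilde\delta$ in intervals. The same formula holds in an elliptical block: diagonalize $\Sigma$ and vary one $2\times2$ corner, with correlation $\cos\delta$.

If the translates of $\kappa$ spanned a finite-dimensional space, the analytic function $\kappa$ would solve a linear differential equation with constant coefficients, and would be entire. But $\kappa^2$ has simple complex zeros. So all blocks are single variables, and (i) holds. \qed

\subsection{Proof of Proposition \ref{prp:cliff}}
Let $p$ be admissible. Each $x\ne0$ lies on exactly one ellipsoid $x^\top\Sigma_p(r)^{-1}x=1$. The function $r(x)$ is smooth, and its gradient is parallel to $\Sigma_p(r)^{-1}x$. The map defining $\mu_p$ is linear near $0$ and is a smooth diffeomorphism, so $\mu_p$ is regular.

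Let $\bar A(p)=2\|p\|I-A(p)$, so that $A(p)\bar A(p)=p_0^2I$. For $p_0,q_0>0$, put
\[
\phi=\sqrt{2(\|p\|\|q\|+p\cdot q)},\qquad
S(p,q)=\phi^{-1}\Bigl(A(q)+\frac{q_0}{p_0}\bar A(p)\Bigr).
\]
The matrix $S(p,q)$ is positive definite. The Clifford relations give
\[
A(p)A(q)+\bar A(q)\bar A(p)=(\phi^2-2p_0q_0)I,
\]
and hence $S(p,q)A(p)S(p,q)=A(q)$.

For admissible $p$ and $q$, put $S_r=S(O_rp,O_rq)$ and $T(x)=S_{r(x)}x$. Then $T\#\mu_p=\mu_q$. The map $T$ is a diffeomorphism, whose inverse is obtained by exchanging $p$ and $q$. Along the rotation, $\|p\|$, $\|q\|$ and $\phi$ are constant. Orient the rotation so that the derivatives of $A(O_rq)$ and $\bar A(O_rp)$ are $\alpha'(O_rq)_0P_m$ and $-\alpha'(O_rp)_0P_m$. These two terms cancel in the derivative of $S_r$, and
\[
\frac{dS_r}{dr}=\phi^{-1}\,\frac d{dr}\Bigl(\frac{(O_rq)_0}{(O_rp)_0}\Bigr)\bar A(O_rp).
\]
This is a multiple of $\Sigma_p(r)^{-1}$. So the Jacobian matrix $S_r+(dS_r/dr)\,x(\nabla r)^\top$ of $T$ is symmetric. It is invertible everywhere and positive definite near $0$, hence positive definite everywhere. Thus $T$ is optimal. Since $S_r$ is linear in $(\|q\|,q)/\phi$, these maps span a finite-dimensional space, and (P) follows.

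For (G), define
\[
p^t=(1-t)^2p+t^2q+2t(1-t)\phi^{-1}(\|p\|q+\|q\|p).
\]
Identify a plane containing $p$ and $q$ with $\mathbb C$, and write $p=y^2$ and $q=z^2$ with $\Re(\bar yz)>0$. Then $\phi=2\Re(\bar yz)$ and $p^t=((1-t)y+tz)^2$. Hence $\|p^t\|=(1-t)^2\|p\|+t^2\|q\|+t(1-t)\phi$. With $S=S(p,q)$, we also have
\[
SA(p)+A(p)S=\phi I+2\phi^{-1}\textstyle\sum_{l\ge1}(\|p\|q_l+\|q\|p_l)P_l .
\]
Together these give $((1-t)I+tS)A(p)((1-t)I+tS)=A(p^t)$. The definition of $p^t$ commutes with $O_r$. So the diffeomorphism $T_t=(1-t)\id+tT$ pushes $\mu_p$ to $\mu_{p^t}$.

It remains to check that $p^t$ is admissible. It is a positive combination of $p$ and $q$, so $(O_rp^t)_0>0$. Write $\Sigma=\Sigma_{p^t}$ and $r_t=r\circ T_t^{-1}$. Differentiating $x^\top\Sigma(r_t(x))^{-1}x=1$ gives
\[
2\Sigma^{-1}x=(x^\top\Sigma^{-1}\Sigma'\Sigma^{-1}x)\,\nabla r_t .
\]
So the quadratic form of $\Sigma'(r)$ has no nontrivial zero. It is positive for small $r$, hence for all $r$. This proves (G).

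The family is closed under dilations. For $D=\exp(sP_1)$, we have $DP_lD=P_l$ for $l\ge2$. Hence $DA(p)D=A(p')$, where $p'$ differs from $p$ only in the coordinate $p_1'=p_1\cosh2s+\|p\|\sinh2s$. This operation commutes with $O_r$, which gives the stated invariance.

Finally, take $p=(1,0,\dots,0)$ and let $q$ vary near $p$. The Jacobian matrices $S(p,q)$ of the optimal maps at the origin have no nontrivial common invariant subspace. A block family containing our family would therefore have a single block, and for $d\ge4$ its optimal maps would be affine. But $S_r$ is not constant when $q_m\ne0$, so $T$ is not affine. \qed

\subsection{Proof of Theorem \ref{thm:rate}}
Let $k\le\infty$ be the dimension of the span of $\Log_{\mu_1}\cP_1$. If $k<\infty$, then $\Log_{\mu_1}$ shows that (P) holds, and Theorem \ref{thm:main} gives $\cP_1\subset\cB$ and $k=k(\cB)$. If $\cP_1$ lies in a block family, then $k<\infty$ by Proposition \ref{prp:block}. It therefore suffices to prove $n\mathfrak R_n\to k$.

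Let $k<\infty$. The least squares fits are $\hat Y_i=\sum_j\Pi_{ij}Y_j$, where $\Pi$ is an orthogonal projection matrix of rank at most $k$. Hence
\[
\textstyle\sum_i\E\|\hat Y_i-\Gamma X_i\|_{\mu_2}^2=\sum_j\Pi_{jj}\,\E\|E_j\|_{\mu_2}^2\le k .
\]
Projecting $\hat Y_i$ on the closure of the convex set $\Log_{\mu_2}\cP_2$ does not increase the error, and neither does applying $\Exp_{\mu_2}$. Thus $n\mathfrak R_n\le k$.

Now let $m\le k$ be finite. By (G), there are linearly independent $v_1,\dots,v_m\in\Log_{\mu_1}\cP_1$ of norm at most $1$. Use $v_l$ as the predictor $n_l\ge\lfloor n/m\rfloor$ times. Restrict to $\Gamma v=\langle v,\beta\rangle_{\mu_1}e_1$ with $\|\beta\|_{\mu_1}\le1$, and to $E_i=\epsilon_ie_1$ with standard Gaussian $\epsilon_i$. The responses are translates of $\mu_2$, so they lie in $\cP_2$.

The vector $(\langle v_l,\beta\rangle_{\mu_1})_l$ ranges over a set that contains a cube $[-c,c]^m$, with $c>0$ independent of $n$. The Wasserstein distance is at least the distance between the means. Take the product prior with marginal density $c^{-1}\cos^2(\pi s/2c)$, which has Fisher information $\pi^2/c^2$. By the van Trees inequality \cite{gill}, the Bayes risk for the $l$th coordinate is at least $(n_l+\pi^2/c^2)^{-1}$. Therefore
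\[
n\mathfrak R_n\ge\sum_{l=1}^m\frac{n_l}{n_l+\pi^2/c^2}\longrightarrow m .
\]
Since $m\le k$ was arbitrary, the proof is complete. \qed

\end{document}
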